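# Strategic Abilities of an Agent Who Cannot Count

Claude

*Autonomous unpublished manuscript*

## Abstract

In this paper, we study an agent who keeps no internal state and acts by evaluating temporal formulas on the record of her past observations and actions. Her strategies are the first-order definable, or *counter-free*, ones. They lie strictly between memoryless and finite-memory strategies, and we put no bound on their size. For a single agent with imperfect information facing fully informed opponents, we prove that the existence of such a strategy is decidable in two settings. The first is sure winning for arbitrary ω-regular objectives. The second is almost-sure winning for reachability, safety and Büchi objectives in stochastic environments. The first result solves Church's synthesis problem for strategies that are first-order definable over the moves of both players, and it contains first-order separation of regular languages as a special case.

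## 1 Introduction

Agents in Multi-Agent Systems (MAS) rarely see the whole state, so what they can achieve depends on what they retain of the past. Perfect recall often makes verification undecidable. Belardinelli et al. (2023) therefore turn to *forgetful* agents, whose strategies are tables from observations to actions. Such tables are easy to read, but they are weak. A voter who should object only if she has not objected since the last amendment is already beyond them.

A natural remedy is to keep the table and let its conditions be temporal formulas about what the agent has seen and done. Her strategy is then written in the language of the specification. She remains forgetful in a precise sense: when a pattern repeats often enough, she loses count of the repetitions.

Can such an agent win? Guessing a strategy and checking it no longer gives a decision procedure, as there are infinitely many formulas. Nor is it enough to synthesise one finite-memory strategy and test it, since some winning strategies may count while others do not. Two effects compete. The opponents can blur the agent's knowledge by repeating a pattern. The agent can use her own moves as notes, but only where the objective leaves her a choice, and where that happens depends on the knowledge she is trying to keep.

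In this paper, we show that the question is decidable for one agent who can consult her own past actions. We treat sure winning for all ω-regular objectives (Theorem 1) and almost-sure winning for Büchi objectives (Theorem 2). This yields decidable model checking for single-agent abilities in ATL\* and in almost-sure Probabilistic ATL (PATL). The main new tool is a signalling lemma. It says that counting can be removed from a finite-memory strategy if every cycle on which the strategy counts offers one free binary choice.

**Related Work.** Memoryless agents in stochastic MAS are studied by Belardinelli et al. (2023; 2024). Larger classes include bounded-memory strategies (Ågotnes and Walther 2009; Vester 2013) and natural strategies, whose conditions are regular expressions (Jamroga, Malvone, and Murano 2019; Berthon et al. 2024). Their algorithms rely on a given bound on the strategy. Without a bound, finite-memory synthesis for one agent is decidable for sure winning (Büchi and Landweber 1969; Reif 1984) and for almost-sure winning (Chatterjee et al. 2014).

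The closest work is by Rabinovich and Thomas (2007) and Selivanov (2008), who show that first-order strategies suffice when the winning condition is itself first-order. Chaturvedi, Olschewski, and Thomas (2012) study subclasses. These results do not decide which regular games have a first-order winning strategy. Under imperfect information the hidden state can count, so this question arises even for safety. To our knowledge, no decision procedure was known.

For languages, first-order definability was settled by Schützenberger (1965) and McNaughton and Papert (1971). Separation is decidable by the work of Henckell (1988); see also Place and Zeitoun (2016). Our operation $\sharp$ adapts Henckell's saturation rule. The induction in Lemma 5 follows Place and Zeitoun, and Step 1 of Lemma 8 follows Wilke (1999). Lemma 7 is a form of Krieger's (1982) marker lemma. The idea of storing information in one's own moves is familiar from repeated games with bounded recall (e.g., Lehrer 1988).

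## 2 Preliminaries

**Concurrent Game Structures.** We use the stochastic concurrent game structures with imperfect information (CGS) of Belardinelli et al. (2023). A CGS has a finite set $St$ of states labelled by atomic propositions, finitely many agents, and a finite set $Ac$ of actions. Each state and legal joint action determine a distribution over successors. Each agent has an equivalence relation on $St$, and has the same legal actions in equivalent states.

We fix an agent $a$ and call the other agents the *opponents*. The equivalence classes $[q]$ of $a$ form the set $Ob$ of *observations*.

**Records.** Let $\Sigma=Ac\times Ob$. A play $q_0q_1\cdots$ in which $a$ takes the actions $c_1c_2\cdots$ has the *record* $(c_1,[q_1])(c_2,[q_2])\cdots\in\Sigma^\omega$.

**Definability.** A function from finite words to a finite set is *definable* if the preimage of each value is definable in first-order logic with order. Equivalently, each preimage is described by a past-time temporal formula (Kamp 1968).

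A deterministic, possibly partial, finite automaton is *counter-free* if $v\cdot u^k=v$ with $k\ge1$ implies $v\cdot u=v$, for all states $v$ and words $u$. A function is definable iff it is determined by the state reached in a counter-free automaton, with "undefined" counted as a state (McNaughton and Papert 1971). A complete counter-free automaton has a $k$ such that $v\cdot u^k=v\cdot u^{k+1}$ for all $v$ and $u$.

We freely use closure under substitution and relativisation. That is, before applying a definable function we may pass to a factor between definable positions, or relabel or delete each position according to a definable function of the prefix ending there.

**Strategies.** A strategy of $a$ maps each word in $\Sigma^*$ to a distribution over actions. It is *deterministic* if all its values are point distributions. It is *counter-free* if it has finitely many values and is definable. A word is *consistent* with the strategy if each of its actions has positive probability after the preceding prefix.

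The opponents use arbitrary strategies and see all earlier states and actions. We treat every action of $a$ as available everywhere, by letting illegal actions lead to an absorbing losing state.

**Automata.** Büchi automata are nondeterministic and have accepting transitions.

## 3 Counter-Free ATL\* and PATL

We consider the formulas
$$\varphi::=\mathsf p\mid\neg\varphi\mid\varphi\lor\varphi\mid\langle\!\langle a\rangle\!\rangle\psi\mid\langle\!\langle a\rangle\!\rangle^{\ge1}\theta .$$
Here $a$ is any single agent and $\psi$ is any linear temporal formula built over formulas $\varphi$. The formula $\theta$ has one of the forms $\mathbf X\varphi$, $\varphi\,\mathbf U\,\varphi'$, $\neg(\varphi\,\mathbf U\,\varphi')$ and $\mathbf{GF}\varphi$.

**Semantics.** The formula $\langle\!\langle a\rangle\!\rangle\psi$ holds in a state if $a$ has a counter-free strategy all of whose outcomes from that state satisfy $\psi$. The formula $\langle\!\langle a\rangle\!\rangle^{\ge1}\theta$ holds if she has one under which $\theta$ has probability 1 against all strategies of the opponents. There are two variants, according to whether her strategies must be deterministic or may be probabilistic.

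## 4 Strategic Reasoning without Counting

A committee hears candidates one at a time. They are nominated alternately by two parties, starting with a known one, and voter $a$ does not see the nominating party. At a moment chosen by the chair, she must name the party of the current candidate.

Suppose that her only action until then is *wait*. One bit of memory wins, but
$$\langle\!\langle a\rangle\!\rangle\,\mathbf G\neg\mathsf{wrong}$$
is false. Indeed, for large $k$, a counter-free strategy gives the same answer after $k$ and after $k+1$ candidates.

Now give her a second action, *note*, which has no effect on the hearing or on her observations. The formula becomes true: she alternates the two actions and answers by looking at her last one. A memoryless voter still loses. If notes may be taken only finitely often, as in
$$\langle\!\langle a\rangle\!\rangle(\mathbf G\neg\mathsf{wrong}\land\mathbf{FG}\neg\mathsf{noted}),$$
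she loses again, because the chair can wait until long after her last note.

Finally, let $L_0$ and $L_1$ be regular languages. The chair spells a word while $a$ can only wait, and she must then answer $i$ if the word is in $L_i$. She has a counter-free winning strategy iff a first-order definable language separates $L_0$ from $L_1$. Separation is thus a special case in which the agent makes a single decision.

## 5 Model Checking Complexity

Our main results are the following.

**Theorem 1.** *Given a Büchi automaton $\mathcal N$ over $\Sigma=Ac\times Ob$, one can decide in doubly exponential time whether there is a counter-free strategy such that $\mathcal N$ accepts no infinite word consistent with it. If there is one, a deterministic one can be computed.*

**Theorem 2.** *Given a CGS, an agent $a$, an initial state $q_0$ and a set $F$ of states, one can decide in doubly exponential time whether $a$ has a counter-free strategy that visits $F$ infinitely often with probability 1 against all strategies of the opponents. This holds in the deterministic and in the probabilistic variant, and a winning strategy can be computed if one exists.*

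**Corollary 3.** *Model checking the logic of Section 3 is decidable in both variants.*

*Proof.* Evaluate subformulas bottom-up. For $\langle\!\langle a\rangle\!\rangle\psi$, the product of the CGS with a Büchi automaton for $\neg\psi$ recognises the records of losing plays, so Theorem 1 applies. For $\langle\!\langle a\rangle\!\rangle^{\ge1}\theta$, take the product with a deterministic Büchi automaton for $\theta$, hidden from $a$, and apply Theorem 2. ∎

We first describe by finite objects the blurring that the opponents can inflict (Section 5.1). We then show that no further blurring is needed while the agent has no choice (Section 5.2), and that a choice lets her keep all her knowledge (Section 5.3). Sections 5.4 and 5.5 prove the theorems.

### 5.1 Scripts and Guards

Fix $\mathcal N$ with initial state $q_0$. Add a state $\dagger$ with a non-accepting loop on every letter and no other transitions. It will record that the agent has lost. Let $Q$ be the resulting set of states.

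A *matrix* is a map $Q\times Q\to\{\bot,0,1\}$. Matrices are ordered entrywise by $\bot<0<1$. The entries stand for no path, a path, and a path through an accepting transition. Accordingly, $(XY)(p,q)$ is the largest value of $\max(X(p,r),Y(r,q))$ over those $r$ for which neither entry is $\bot$, and is $\bot$ if there is no such $r$. We write $I$ for the identity and $R_w$ for the matrix of a word $w$ in $\mathcal N$.

A *run* through $X_1X_2\cdots$ is a sequence $p_0p_1\cdots$ with $X_i(p_{i-1},p_i)\ne\bot$. It is *accepting* if infinitely many of these entries are 1.

**Scripts.** Think of the opponents as proposing a stretch of play, including the agent's actions. She may follow it, or leave it by playing a different action. We describe the proposal by a pair $s=(R(s),D(s))$. The matrix $R(s)$ is the effect of following it. An element $(P,c)$ of $D(s)$ says that, after a part with effect $P$, the proposal asks for action $c$. We keep $D(s)$ closed upwards in $P$ and write $\uparrow$ for this closure. Put
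$$h(c,o)=\big(R_{(c,o)},\ {\uparrow}\{(I,c)\}\big),$$
$$st=\big(R(s)R(t),\ D(s)\cup{\uparrow}\{(R(s)P,c):(P,c)\in D(t)\}\big).$$
Let $s\le t$ mean that $R(s)\le R(t)$ and $D(s)\supseteq D(t)$. The pairs form a finite monoid with unit $\mathbf 1=(I,\emptyset)$, and the product is monotone. We write $s^\omega$ for the idempotent power of $s$.

The pair $s^\sharp$ describes repeating $s$ until the agent loses count. Let $E$ be the entrywise maximum of the matrices $R(s^\omega s^j)$ for $j\ge0$. Obtain $R(s^\sharp)$ from $E$ by setting the entry $(p,\dagger)$ to 1 whenever some $q$ has $E(p,q)\ne\bot$ and $E(q,q)=1$. Put $D(s^\sharp)=D(s^\omega)$.

A *script* is a pair generated from the pairs $h(x)$, $x\in\Sigma$, by products and $\sharp$. In the matrix of a script, row $\dagger$ is the same as in $I$. The sets $D(s^j)$ increase with $j$, so they are constant from $s^\omega$ on. Moreover, $R(s)E=E=ER(s)$. It follows that every script satisfies
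$$s^\omega s^j\le s^\sharp\quad(j\ge0),\qquad s^\omega s^\sharp=s^\sharp=s^\sharp s^\omega.\tag{1}$$

**Guards.** For a downward-closed set $C$ of matrices, the actions *allowed* after $P$ are
$$\mathrm{Al}_C(P)=\{c: PR_{(c,o)}\in C\text{ for all }o\in Ob\}.$$
This set shrinks as $P$ grows. We call $C$ a *guard* if every script $s$ satisfies
$$R(s)\in C\quad\text{or}\quad \mathrm{Al}_C(P)\not\subseteq\{c\}\text{ for some }(P,c)\in D(s).$$
Thus the agent can stay within $C$ either by following the script or by leaving it.

Counter-free winning strategies yield guards. Let $\sigma$ be a counter-free strategy, possibly probabilistic, such that $\mathcal N$ accepts no consistent word. Fix a complete counter-free automaton for $\sigma$. For each of its states $\mu$, let $K(\mu)$ be the set of states that $\mathcal N$ reaches from $q_0$ on consistent words leading to $\mu$.

Write $\mu\xrightarrow{X}\nu$ if, whenever $p\in K(\mu)$ and $X(p,q)\ne\bot$, some word $w$ leads from $\mu$ to $\nu$, is consistent when read from $\mu$, and has $R_w(p,q)\ge X(p,q)$. In that case $q\in K(\nu)$. These arrows compose. They are also preserved by lowering $X$, and by taking maxima of arrows with the same ends.

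**Lemma 4.** *For every $\mu$, the set $C_\mu=\{X:\mu\xrightarrow{X}\nu\text{ for some }\nu\}$ is a guard.*

*Proof.* Say that $s$ is *refused* at $\mu$ if there are $(P,c)\in D(s)$ and $\mu\xrightarrow{P}\nu$ such that some action $c'\ne c$ has positive probability at $\nu$. Then $c'\in\mathrm{Al}_{C_\mu}(P)$. It therefore suffices to find, for each script $s$, a word $u$ such that for every $\mu$, either $s$ is refused at $\mu$ or $\mu\xrightarrow{R(s)}\mu\cdot u$.

We use induction on the generation of $s$. For $h(x)$ take $u=x$. For a product, concatenate the two words.

For $s^\sharp$, let $u$ be the word for $s$, and take $k$ such that $u^k$ and $u^{k+1}$ act alike. Suppose that $s^\sharp$ is not refused at $\mu$. The set $D(s^\sharp)$ contains $(R(s)^jP,c)$ for all $(P,c)\in D(s)$ and $j\ge0$. By induction on $j$, the script $s$ is therefore refused at none of the states $\mu\cdot u^j$. Putting $\nu=\mu\cdot u^k$, we obtain $\mu\xrightarrow{E}\nu$ and $\nu\xrightarrow{E}\nu$.

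Suppose that $p\in K(\mu)$, $E(p,q)\ne\bot$ and $E(q,q)=1$. Then $q\in K(\nu)$, and a consistent loop at $\nu$ takes $q$ to $q$ through an accepting transition. Repeating this loop gives an accepted consistent word, which is impossible. Hence $R(s^\sharp)$ agrees with $E$ on the rows in $K(\mu)$, and $u^k$ is the required word. ∎

### 5.2 Approximating Records by Scripts

**Lemma 5.** *One can compute a definable function $\tau$ on $\Sigma^*$, with $\tau(\varepsilon)=\mathbf 1$ and with scripts as its other values, such that:*

1. *$\tau(w)h(x)\le\tau(wx)$ for all words $w$ and letters $x$;*
2. *if an infinite word has an accepting run from $p$, then $R(\tau(w))(p,\dagger)\ne\bot$ for some prefix $w$.*

*Proof.* We prove this for any finite alphabet $B$ and any map $h$ from $B$ to scripts, with runs taken through the matrices $R(h(x))$. The values on non-empty words will lie in the closure $S$ of $h(B)$ under products and $\sharp$. We use lexicographic induction on $(|S|,|B|)$. The case $B=\emptyset$ is trivial.

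Write $S^1=S\cup\{\mathbf 1\}$. By property 1, $\tau(w)$ dominates the product of the scripts of the letters of $w$.

*Case 1: $S^1h(y)\ne S$ for some letter $y$.* By (1), the set $S^1h(y)$ is closed under products and $\sharp$. Induction gives $\tau_0$ for the alphabet $B\setminus\{y\}$. It also gives $\tau_1$ for the alphabet $S^1h(y)$, where each letter is mapped to itself. Write $w=w_1y\cdots w_ky\,w'$, with no $y$ in the $w_i$ or in $w'$. Define
$$t_i=\tau_0(w_i)h(y),\qquad \tau(w)=\tau_1(t_1\cdots t_k)\,\tau_0(w'),$$
where the argument of $\tau_1$ is a word of length $k$. This function is definable. Property 1 follows from that of $\tau_1$ when $x=y$, and from that of $\tau_0$ otherwise.

Consider an accepting run from $p$. If $y$ occurs infinitely often, the run induces an accepting run through $t_1t_2\cdots$, and property 2 of $\tau_1$ applies. Otherwise, let $p'$ be its state after the last $y$, or $p$ if there is no $y$. The factor given by $\tau_1$ has a non-$\bot$ entry $(p,p')$, and property 2 of $\tau_0$ supplies one at $(p',\dagger)$.

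*Case 2: $h(y)S^1\ne S$ for some letter $y$.* Take $\tau_0$ as before, and $\tau_1$ for the alphabet $h(y)S^1$. On words without $y$, put $\tau=\tau_0$. For $w=w_0\,yw_1\cdots yw_k$ with $k\ge1$ and no $y$ in the $w_i$, define
$$t_i=h(y)\tau_0(w_i),\qquad\tau(w)=\tau_0(w_0)\,\tau_1(t_1\cdots t_{k-1})\,t_k .$$
Both properties follow by the same distinctions as in Case 1. For property 2, note that a non-$\bot$ entry in column $\dagger$ survives right multiplication by any script.

*Case 3: $h(y)S^1=S=S^1h(y)$ for all letters $y$.* We claim that there are a subgroup $G$ of $S$, with unit $e$, and a number $k\ge1$, such that $G$ contains every $e\,h(y)$ and every product of at least $k$ letter values.

If all letters have the same value $s$, take $G=\{s^\omega s^j:j\ge0\}$. Otherwise, each letter value $s$ differs from some letter value $t$. Then $s\in tS$ and $t\in sS$, so $s\in sS$ and $sS=S$. Symmetrically, $Ss=S$. Multiplication by $s$ on either side thus permutes $S$, so $s^\omega$ is a unit element of $S$ and $s$ is invertible. Take for $G$ the group of invertible elements. This proves the claim.

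Let $z$ be maximal among the elements of $eSe$ that are at least $e$. For $g\in G$, (1) gives $g^\sharp\in eSe$, $g^\sharp\ge e$ and $g^\sharp\ge g$. By maximality $zg^\sharp=z$, and hence
$$g\le zg\le z .$$
Maximality also gives $zz=z$, and then $z^\sharp=z$.

Let $\tau(w)$ be the product of the letter values if $|w|<k$, and $z$ otherwise. Property 1 follows from the displayed inequalities, since $zh(y)=z\,e\,h(y)$.

An accepting run from $p$ visits some state $q$ at times $i\ge k$ and $j\ge i+k$, with an entry 1 in between. The products over both intervals lie in $G$. So $R(z)(p,q)\ne\bot$ and $R(z)(q,q)=1$. As $z=z^\sharp$, we get $R(z)(p,\dagger)=1$. ∎

Write $T(w)=R(\tau(w))$. Then $R_w\le T(w)$ and $T(w)R_u\le T(wu)$. Call $w$ *narrow* for $C$ if $\mathrm{Al}_C(T(u))\subseteq\{c\}$ whenever $u(c,o)$ is a prefix of $w$. In words, the agent had no alternative anywhere along $w$.

**Lemma 6.** *Let $C$ be a guard and let $w$ be narrow for $C$. Then $\mathrm{Al}_C(T(w))\ne\emptyset$. If $w$ is non-empty, then also $T(w)\in C$.*

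*Proof.* By property 1 and induction on $w$, each $(P,c)\in D(\tau(w))$ has $P\ge T(u)$ for some prefix $u(c,o)$ of $w$. Hence $\mathrm{Al}_C(P)\subseteq\{c\}$. If $w$ is non-empty, the definition of a guard gives $T(w)\in C$.

Suppose that $\mathrm{Al}_C(T(w))=\emptyset$. Then $wx$ is narrow for every letter $x$, so $T(w)R_x\le T(wx)\in C$. Every action is then allowed after $T(w)$, a contradiction. ∎

### 5.3 Signalling

We need a local way to cut words into long pieces that are mostly predictable. For the next lemma, words are padded on the left with a fixed letter.

**Lemma 7.** *For every finite alphabet and every $N\ge2$ there are a constant $d$ and two functions of the last $d$ letters. One decides whether the current position is a* mark*, and the other predicts the next letter. Marks are at least $N$ apart from each other and from the start of the word. Every mispredicted letter is followed by a mark within $d$ positions.*

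*Proof.* If the last $2N$ letters have a period smaller than $N$, predict according to the least period. Otherwise predict a fixed letter. Call a mispredicted position a *surprise*. Its *colour* is the factor of length $2N+1$ that ends there.

Suppose that surprises $i-p$ and $i$ have the same colour, with $0<p<N$. Then this colour has period $p$, and the $2N$ letters before $i$ have a least period $p'\le p$. So
$$x_i=x_{i-p}=x_{i-p-p'}=x_{i-p'},$$
and $x_i$ was predicted correctly. Hence surprises of the same colour are at least $N$ apart.

Go through the colours in a fixed order. Select each surprise of the current colour that is at distance at least $N$ from all those selected in earlier stages. Selected positions are at least $N$ apart, and every surprise is at distance less than $N$ from one of them.

As there are finitely many stages, whether $i$ is selected depends only on the letters within some constant distance $r\ge N$ of $i$. Mark $i+r$ for each selected $i$, and take $d=2r+1$. The padding contains no surprise, so the first mark lies beyond position $N$. ∎

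A *test automaton* is a partial deterministic finite automaton in which some transitions, the *tests*, are labelled 0 or 1. The other transitions are *silent*. It is *admissible* if its silent transitions form a counter-free automaton.

A *controller* gives a bit $\chi(v,w)$ for each starting state $v$ and word $w$. A run from $v$ *obeys* $\chi$ if every test taken after a prefix $w$ has label $\chi(v,w)$. The controller is *transparent* if, for each $v$, two functions of $w$ are definable: the bit $\chi(v,w)$, and the last state of the obedient run from $v$ on $w$. The latter takes the value "undefined" if there is no such run.

**Lemma 8.** *Every admissible test automaton has a transparent controller, and one can be computed.*

*Proof.* Let $\mathcal T$ have state set $V$. We first describe a reduction that will be used twice.

*Passing to blocks.* Suppose that words are cut into *blocks*, and that ending a block is a definable property of the prefix read so far. Suppose that for each state $v$ and bit $b$ we have a *rule* $(v,b)$, which prescribes bits during a block entered in $v$. We require that:

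- the rule prescribes $b$ up to and including the first test in the block;
- the prescribed bit and the state of the run that obeys the rule are definable functions of the whole word read so far.

The *summary* of a complete block is a new letter. It leads from $v$ to $v'$ if the run from $v$ through the block obeys some rule $(v,b)$ and ends in $v'$. This transition is silent if the run has no test. Otherwise it is labelled $b$, which is determined by the first test.

Let $V'\subseteq V$ contain the targets of all summaries. The finitely many summaries, restricted to $V'$, form a test automaton $\mathcal T'$. It is admissible, because replacing each summary by a block that has this summary turns silent runs of $\mathcal T'$ into silent runs of $\mathcal T$.

A transparent controller $\chi'$ for $\mathcal T'$ gives one for $\mathcal T$. Use $b=0$ in the first block, and start $\chi'$ in the state reached. In each later block use the rule $(v,b)$, where $v$ and $b$ are the current state and bit under $\chi'$. A run obeys this rule through the block iff the corresponding transition of $\mathcal T'$ exists and obeys $\chi'$. Definability follows by substitution.

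We now use induction on $n=|V|$, the case $n=0$ being trivial. Call a letter *singular* if its image is a proper subset of $V$. All other letters are permutations of $V$.

*Step 1: adding a singular letter.* Let $y$ be singular, and suppose that the automaton without $y$ has a transparent controller $\chi_0$. End a block at each $y$. The rule $(v,b)$ prescribes $b$ until the first test has been taken. It then follows $\chi_0$, started in the state after that test.

By admissibility, silent runs are definable, and hence so is the position of the first test. Both requirements on rules are therefore met. Take for $V'$ the image of $y$. Then $\mathcal T'$ has fewer than $n$ states, so $\mathcal T$ has a transparent controller.

Starting from the empty alphabet, Step 1 proves the lemma for automata with $n$ states whose letters are all singular. It also reduces the general case to the one in which all letters are permutations.

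*Step 2: permutations.* The aim is to cut the word into blocks with singular summaries. A permutation letter without tests is the identity, by admissibility. We delete such letters from the input, so every remaining letter has a test at some state.

Choose $N\ge2$ and a codeword in $\{0,1\}^N$ for each permutation $g$ of $V$, such that any two codewords differ in more than $n$ places. Apply Lemma 7, and end a *segment* at each mark. Complete segments have length at least $N$. Every segment, complete or not, contains boundedly many surprises.

Given a bit $b$ and a permutation $g$, prescribe bits to a run in a segment as follows.

1. Up to and including its first test in the segment, prescribe $b$.
2. After that, at position $j\le N$ of the segment, prescribe bit $j$ of the codeword of $g$.
3. At the remaining positions, consider the transition of the predicted letter at the current state. Prescribe the opposite of its label, or 0 if it is silent.

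A test under clause 3 can be obeyed only at a surprise. An obedient run therefore has boundedly many tests in a segment. Such runs are definable: quantify the positions of the tests and describe the silent runs between them.

Say that a complete segment *carries* $g$ if the run from each of the $n$ states obeys these prescriptions for $g$ and some $b$. A segment carries at most one permutation. Indeed, the $n$ runs occupy all states at all times, so at each position one of them takes a test. At most $n$ of these tests are first tests. The segment thus fixes at least $N-n$ bits of the codeword, and this determines $g$. Whether a segment carries $g$ is definable. When it does, so is the permutation $\pi$ that the segment induces on $V$.

We now assign an *expected permutation* to each segment, composing permutations from left to right. If the preceding segment carries some $g$ and induces $\pi$, the expected permutation is $g\pi$. In all other cases it is the identity. This assignment is definable, since it refers only to what the preceding segment carries, and not to what was expected of that segment.

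A complete segment is *faithful* if it carries its expected permutation. End a block after each unfaithful segment. The rule $(v,b)$ applies clauses 1–3 in every segment of the block, with the bit $b$ and that segment's expected permutation.

Let $g_1,g_2,\dots$ be the expected permutations in a block. A faithful $i$-th segment induces $g_i^{-1}g_{i+1}$. These products telescope, so the run from $v$ enters the $j$-th segment in the state
$$v\,g_1^{-1}g_j .$$
This state is definable. Obedience can then be checked in each segment separately, so the rules meet both requirements.

The last segment of a complete block is unfaithful, and the segments before it permute $V$. Hence some state has no obedient run through the block, and the summary is singular. With $V'=V$, the automaton $\mathcal T'$ has $n$ states and only singular letters. By Step 1 it has a transparent controller, and therefore so does $\mathcal T$. ∎

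**From Controllers to Strategies.** We apply Lemma 8 to admissible test automata over $\Sigma$ that have an initial state and two kinds of reachable states.

- At a *silent state*, a distribution over actions is fixed. Every letter whose action has positive probability has a silent transition.
- At a *choice state*, two actions $c_0\ne c_1$ are fixed. Every letter $(c_b,o)$ has a transition labelled $b$.

Given a transparent controller, the agent determines the state of the obedient run on her record. At a silent state she plays the fixed distribution. At a choice state she plays $c_b$, where $b$ is the controller's bit. If there is no obedient run, she plays a default action. This strategy is counter-free, and by induction on length, every word consistent with it has an obedient run.

### 5.4 Sure Winning

*Proof of Theorem 1.* Consider the following game of perfect information. In each round, the agent names a guard and an adversary picks a matrix from it. The agent wins if no run from $q_0$ through the picked matrices reaches $\dagger$ or is accepting. We show that she wins this game iff she has a counter-free winning strategy for $\mathcal N$.

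Suppose that she has such a strategy. In the game she maintains a state $\mu$ of its automaton, starting with the initial state. She names the guard $C_\mu$ of Lemma 4. When the adversary picks $X$, she moves to some $\nu$ with $\mu\xrightarrow{X}\nu$.

A run from $q_0$ stays in the sets $K(\mu)$, so it avoids $\dagger$. If it were accepting, the words that witness its steps would concatenate to an infinite consistent word accepted by $\mathcal N$. So she wins the game.

Conversely, suppose that she wins the game. Its condition is ω-regular, so she wins with finite memory (Büchi and Landweber 1969). Write $C_m$ for the guard named in memory state $m$, and $m\cdot X$ for the next memory state.

We build a test automaton with states $(m,w)$. The word $w$ is stored only through the state that it reaches in a fixed counter-free automaton for $\tau$. Initially, $m$ is the initial memory state and $w=\varepsilon$. Let $Y=\mathrm{Al}_{C_m}(T(w))$.

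- If $Y=\{c\}$, the state is silent with action $c$. A letter $x=(c,o)$ leads to $(m,wx)$.
- If $|Y|\ge2$, it is a choice state with two fixed actions from $Y$. A letter $x$ with one of these actions leads to $(m\cdot(T(w)R_x),\varepsilon)$.

Along any run, $w$ is narrow for $C_m$, so $Y\ne\emptyset$ by Lemma 6. Silent transitions keep $m$ and follow a counter-free automaton, so the test automaton is admissible. Lemma 8 thus yields a deterministic counter-free strategy.

Suppose that $\mathcal N$ has an accepting run on a consistent word. Cut this word after each test, obtaining pieces $w_ix_i$. The matrices $X_i=T(w_i)R_{x_i}$ are legal picks against the agent's winning strategy in the game, and $X_i\ge R_{w_ix_i}$. If there are infinitely many pieces, we obtain an accepting run through $X_1X_2\cdots$, a contradiction.

Otherwise, let $p$ be the state of the accepting run after the last piece, or $q_0$ if there is no piece. By Lemma 5, the remaining infinite word has a prefix $w$ with $T(w)(p,\dagger)\ne\bot$. The next letter $x$ has an allowed action, so the adversary may pick $T(w)R_x$. A run from $q_0$ then reaches $\dagger$, again a contradiction.

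It remains to bound the running time. There are exponentially many matrices, so all scripts and guards can be listed in doubly exponential time. The winning condition has a deterministic parity automaton with $2^{O(|Q|\log|Q|)}$ states and $O(|Q|)$ priorities (Piterman 2007). A parity game of size $M$ with $k$ priorities is solvable in time $M^{O(k)}$ (Zielonka 1998). The total time is doubly exponential. ∎

### 5.5 Almost-Sure Winning

*Proof of Theorem 2.* Let $\mathcal N$ have the states of the CGS and no accepting transitions. It moves from $q$ to $q'$ on $(c,[q'])$ whenever $q'$ can follow $q$ while $a$ plays $c$. For $K\subseteq St$ and a matrix $X$, put
$$KX=\{q:X(p,q)\ne\bot\text{ for some }p\in K\}.$$
Given a family $\mathcal W\subseteq2^{St}$ closed under subsets, put
$$C_K=\{X:KX\in\mathcal W\},\qquad \mathrm{Al}(K)=\mathrm{Al}_{C_K}(I).$$
Note that $\mathrm{Al}_{C_K}(P)=\mathrm{Al}(KP)$.

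A *plan* for $K$ is a strategy for finitely many steps, deterministic in the deterministic variant, with two properties:

- after a consistent word $u$, it uses only actions in $\mathrm{Al}(KR_u)$;
- from each state in $K$, it visits $F$ with positive probability against all strategies of the opponents.

We call $\mathcal W$ a *certificate* if $\{q_0\}\in\mathcal W$ and, for every $K\in\mathcal W$, the set $C_K$ is a guard and $K$ has a plan. We show that the agent has a counter-free winning strategy iff a certificate exists.

*Necessity.* Given such a strategy, let $\mathcal W$ consist of all subsets of the sets $K(\mu)$ from Section 5.1. If $K\subseteq K(\mu)$, then $C_K$ contains $C_\mu$, so it is a guard by Lemma 4.

The strategy induces a finite Markov decision process (MDP) for the opponents. From no reachable state of this MDP can they avoid $F$ surely. Hence $F$ is visited with positive probability within a bounded number of steps, whatever they do. The strategy started at $\mu$ and truncated at this bound is a plan for $K$. Its actions are allowed because $KR_u\subseteq K(\mu\cdot u)$ for every $u$ that is consistent from $\mu$.

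*Sufficiency.* Let $\mathcal W$ be a certificate. Lemma 6, applied to the empty word, shows that each $K\in\mathcal W$ has an allowed action. We may therefore prolong all plans to a common length $N\ge1$.

We delay blurring by $N$ steps. Write $w=w'w''$ with $|w''|=\min(N,|w|)$, and put $U(w)=T(w')R_{w''}$. This function is definable, and
$$R_w\le U(w),\qquad U(wu)\le T(w)R_u\quad\text{for }|u|\le N.\tag{2}$$

We build a test automaton with two phases. In a *plan phase*, it silently executes the plan for some $K_0\in\mathcal W$, initially $\{q_0\}$. After reading a word $u$ of length $N$, it enters the *waiting phase* in state $(K,\varepsilon)$, where $K=K_0R_u\in\mathcal W$.

In a waiting state $(K,w)$, the word $w$ is stored through a counter-free automaton for $U$. Let $Y=\mathrm{Al}(KU(w))$.

- If $Y=\{c\}$, the state is silent with action $c$. A letter $x=(c,o)$ leads to $(K,wx)$.
- If $|Y|\ge2$, it is a choice state with two fixed actions from $Y$. A letter $x$ with one of these actions starts the plan for $KU(w)R_x\in\mathcal W$.

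Since $U\le T$ by (2), the word $w$ read in a waiting phase is narrow for $C_K$. Lemma 6 gives $KT(w)\in\mathcal W$ and $Y\supseteq\mathrm{Al}(KT(w))\ne\emptyset$. Silent cycles occur only inside a waiting phase, so the automaton is admissible. Lemma 8 yields a counter-free strategy, which is deterministic if the plans are.

By (2), the true state belongs to $K_0$ whenever the plan for $K_0$ starts. In a waiting state $(K,w)$, it belongs to $KU(w)\subseteq KT(w)$.

Suppose that this strategy does not win almost surely. Consider the finite MDP that it induces, with the state of the test automaton as a component. This MDP has a reachable non-empty set of states that avoids $F$ and in which the opponents can keep the play forever (see Baier and Katoen 2008, Chapter 10).

While they do so, no test occurs, since the ensuing plan would visit $F$ with positive probability. The play thus reaches a waiting state $(K,w)$ after which only silent waiting states are possible. The true state lies in $K'=KT(w)\in\mathcal W$. By (2), for $|u|<N$ we have
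$$\mathrm{Al}(K'R_u)\subseteq\mathrm{Al}(KU(wu)).$$
Along every possible continuation $u$, the right-hand side consists of the single action that the agent plays. Her next $N$ actions therefore coincide with the plan for $K'$. That plan visits $F$ with positive probability, a contradiction.

*Algorithm.* We try each of the doubly exponentially many families $\mathcal W$. We first check the guard conditions against the list of scripts. If they hold, we search for plans using obligation sets, as in Chatterjee and Doyen (2014).

Let $Z_j$ contain the pairs $(K,O)\in\mathcal W\times2^{St}$ such that some $j$-step strategy, using only allowed actions from $K$, visits $F$ with positive probability from each state of $O$ against all opponents. Then $Z_0$ consists of the pairs with $O\subseteq F$. A pair $(K,O)$ is in $Z_{j+1}$ iff there are a non-empty $Y\subseteq\mathrm{Al}(K)$, a singleton in the deterministic variant, and sets $O_x$ for $x\in Y\times Ob$, such that:

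- $(KR_x,O_x)\in Z_j$ for all these $x$;
- for each $q\in O\setminus F$ and each move of the opponents, some $c\in Y$ can lead to a state $q'\in O_{(c,[q'])}$.

The sets $Z_j$ increase and stabilise within $4^{|St|}$ steps, each computable in exponential time. The set $K$ has a plan iff $(K,K)$ eventually appears. The whole procedure takes doubly exponential time. ∎

## 6 Discussion

Restricting an agent to memoryless strategies makes verification decidable by bounding the strategies. We have shown that, for the objectives considered here, a single agent can instead be allowed arbitrary temporal conditions on her record, with no bound on their size. The proofs also explain the cost of being unable to count: she needs to give up knowledge only along stretches of play on which the objective leaves her no choice.

Both theorems rely on the agent's access to her own past actions. We leave open the case of formulas that speak only about observations, as well as almost-sure winning for general ω-regular objectives. Arbitrary probability thresholds cannot be added. A reachability probability strictly above a threshold is already exceeded within a finite horizon, and finite-horizon strategies are counter-free. The problem would thus contain the undecidable emptiness problem for probabilistic automata (Paz 1971).

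The exact complexity is also open. Sure reachability needs only a finite horizon, so the problem of Theorem 1 inherits EXPTIME-hardness from games with imperfect information (Reif 1984). Our upper bound is one exponential higher. It concerns the decision problem only, and we have not bounded the size of the smallest formula that defines a winning strategy.
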